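# A scaling law for linear assignment interdiction with uniform random edge costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the linear assignment interdiction problem, a leader pays to delete vertices of a bipartite graph, and a follower selects a matching of maximum profit in what remains. The leader is then charged for this matching at his/her own edge costs. We determine, up to logarithmic factors, how much interdiction can achieve on the complete $n\times n$ graph when the edge costs of both players are independent and uniform on $[0,1]$. With high probability, every set of $k$ deletions changes $O(\sqrt{nk}\log^{5/2}n)$ assignments and reduces the leader's assignment cost by at most $n^{1/4}k^{3/4}\log^2n$. For $k\to\infty$ and $k\le n$, both bounds are attained up to the logarithmic factors, the second by a heuristic that solves a single assignment problem. If all deletion costs lie in $[\lambda,2\lambda]$, where $1\le\lambda=o(n^{1/4})$, then this heuristic saves $\Omega(n/\lambda^3)$ relative to deleting nothing, and no solution saves more than $n\log^8n/\lambda^3$. If all deletion costs exceed $n^{1/4}\log^2n$, then deleting nothing is optimal.

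**Keywords** Bilevel programming · Assignment interdiction · Random assignment · Random spanning trees

## 1 Introduction

In a bilevel optimization problem, a *leader* acts first and a *follower* responds by optimizing his/her own objective (Colson et al. 2007). When the two objectives differ, removing a resource can help the leader in two ways. It eliminates the cost of that resource, and it may cause the follower to rearrange the rest of the solution. We show that for random assignment problems the second effect can exceed the first by a polynomial factor, and we find its order.

We study the *Linear Assignment Interdiction Problem* (**LAIP**) of Stozhkov et al. (2016). Take a complete bipartite graph with a set $V$ of $n$ *rows* and a set $U$ of $n$ *columns*. Edge $(i,j)$ has cost $c_{ij}$ for the leader and profit $d_{ij}$ for the follower. The leader chooses a *plan* $D\subseteq V\cup U$ of vertices to delete, and the follower chooses a matching $M_D$ of maximum profit that avoids $D$:

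$$\textbf{LAIP:}\qquad \min_{D}\ f(D)=\sum_{i\in D\cap V}a_i+\sum_{j\in D\cap U}b_j+c(M_D).$$

We write $M=M_\emptyset$ and call $S(D)=f(\emptyset)-f(D)$ the *saving* of $D$.

Stozhkov et al. (2016) prove that **LAIP** is strongly *NP*-hard. They propose a greedy heuristic, **GBH**, that deletes one vertex per iteration, and prove it optimal for unit edge costs. They then test it on instances with uniformly distributed data, for which they compute optimal solutions up to $n=15$. We ask how much any method can gain on large instances with such edge costs, taking the distribution to be continuous.

**A1.** The $2n^2$ numbers $c_{ij}$ and $d_{ij}$ are independent and uniform on $[0,1]$.

Under **A1** every $M_D$ is almost surely unique, so the optimistic and pessimistic cases coincide. The next assumption is used only where stated.

**A2.** All deletion costs $a_i$ and $b_j$ lie in $[\lambda,2\lambda]$, where $\lambda=\lambda(n)\ge1$.

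We prove that with high probability (w.h.p.), simultaneously for all $k$ and all plans with $|D|\le k$,

$$|M\setminus M_D|=O\big(\sqrt{nk}\,\log^{5/2}n\big)\qquad\text{and}\qquad |c(M)-c(M_D)|\le n^{1/4}k^{3/4}\log^2n. \tag{1}$$

For $k\to\infty$ and $k\le n$, both bounds are tight up to the logarithmic factors. Under **A2** with $\lambda=o(n^{1/4})$, an $O(n^3)$-time heuristic returns a plan $D^{\rm H}$ such that w.h.p.

$$\Omega(n/\lambda^3)\le S(D^{\rm H})\le\max_DS(D)\le n\log^8n/\lambda^3. \tag{2}$$

For $\lambda>n^{1/4}\log^2n$, the empty plan is optimal w.h.p. Thus interdiction remains profitable up to a price of about $n^{1/4}$ per vertex, although no edge costs more than one.

Three lines of earlier work are relevant. The first concerns the worst-case complexity of matching interdiction (Zenklusen 2010) and of bilevel assignment and matching problems (Gassner and Klinz 2009; Buchheim et al. 2026). These papers do not consider random data.

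The second concerns the stability of the optimal random assignment. Aldous (2001) proves that near-optimal assignments share almost all edges with the optimal one. Aldous and Percus (2003) predict, nonrigorously, that changing a fraction $\delta$ of the edges costs order $\delta^3$. Chatterjee and Ray (2024) prove qualitative stability under small random perturbations. The bound in (1) differs in that it has the optimal exponents and holds for deletions chosen after the data are seen. We are not aware of an earlier bound of this kind.

The third concerns the spanning tree formed by an optimal dual solution. Such trees go back to Balinski (1985) and Sturmfels and Zelevinsky (1993); see also Caracciolo et al. (2026). For random costs, exact changes of variables to the dual potentials appear in Mordant (2026) and in the preprint *Exact asymmetric TSP in polynomial expected time* (2026, Sect. 5). Proposition 1 is a version of that calculation, and we claim no novelty for it. It describes one optimal solution, whereas (1) requires control of the follower's responses to all plans at once.

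Section 2 describes the follower's dual solution. Section 3 proves the limits on what the leader can achieve. Section 4 presents the heuristic and shows that it nearly reaches these limits. Section 5 lists open questions.

Throughout, logarithms are natural and $n$ is large. The letters $C$ and $\gamma$ denote positive absolute constants, which may change from line to line unless they have a subscript.

## 2 The follower's dual solution

### 2.1 The assignment tree

Put $\xi_{ij}=n(1-d_{ij})$. On a balanced subgraph, the follower chooses the perfect matching of minimum $\xi$-cost. Given potentials $u_i$ and $s_j$, define the *reduced costs* $r_{ij}=\xi_{ij}+s_j-u_i$. An entry is *tight* if $r_{ij}=0$.

Set row $n$ aside. Almost surely, there are unique potentials with the following properties:

- $s_n=0$, and $r_{ij}\ge0$ for all $i<n$ and all $j$;
- each row $i<n$ has exactly two tight columns;
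- these $n-1$ pairs are the edges of a spanning tree $T$ on the columns.

For existence, assign rows $1,\dots,n-1$ optimally to columns $1,\dots,n-1$. If row $i$ receives column $x$, give each arc $x\to y$ the length $\xi_{iy}-\xi_{ix}$. There is no negative cycle. Let $s_x$ be the distance from $x$ to column $n$, let $u_i=\xi_{ix}+s_x$, and let $T$ be a shortest-path tree. A further tight entry would close a cycle with zero alternating sum, which has probability zero.

For uniqueness, root any such tree at column $j$ and give each row the lower end of its edge. This assignment is tight, so it is optimal among those avoiding $j$. Its cost is $\sum_{i<n}u_i-\sum_ys_y+s_j$. Hence the matrix determines all differences $s_j-s_n$, and then $u_i=\min_j(\xi_{ij}+s_j)$.

Now let $u_n=\min_j(\xi_{nj}+s_j)$, and root $T$ at the column $\rho$ that attains this minimum. Giving $\rho$ to row $n$, and to every other row the lower end of its edge, yields a tight perfect matching. This matching is $M$.

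We identify each column $x$ with its row in $M$ and call the pair a *node*. Write $r(x,y)$ for the reduced cost of row $x$ and column $y$. Then $r(x,y)=0$ if $y$ is $x$ or the parent of $x$. Every other arc $x\to y$ has positive reduced cost and is called a *jump*. An *$\ell$-chain* is a sequence of $\ell$ nodes in which each node after the first is the parent of its predecessor. Disjoint chains are always node-disjoint.

### 2.2 Distribution of the tree

It is convenient to work first with exponential entries. Define

$$\Phi(t)=\exp\Big(-\frac1n\sum_j(t-s_j)^+\Big),\qquad H(t)=\int_t^\infty\Phi(z)\,dz,$$

and put $q_j=H(s_j)$ and $w_{xy}=\min(q_x,q_y)$. The function $H$ is strictly decreasing. Integrating $-\Phi'(z)=|\{j:s_j<z\}|\,\Phi(z)/n$ gives

$$\Phi(t)=\frac1n\sum_j\min\big(H(t),q_j\big),\qquad \sum_jq_j=n. \tag{3}$$

Let $\mathcal F$ denote the information consisting of all potentials, the tree with its edges labeled by rows, and the root.

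**Proposition 1** *Let the $\xi_{ij}$ be independent exponential variables with mean $n$.*

*(i) The vector $q$ determines $s$ and is uniform on the simplex $\{q>0:\sum_jq_j=n\}$.*

*(ii) Given $q$, the probability of $T$ is proportional to $\prod_{xy\in T}w_{xy}$.*

*(iii) Given $q$ and the labeled tree, the variables $H(u_i)$, $i<n$, are independent. Each is uniform on $[0,w_{xy}]$, where $xy$ is the edge of row $i$.*

*(iv) Given $\mathcal F$, the variables $r_{ij}-(s_j-u_i)^+$ of the non-tight entries are independent and exponential with mean $n$.*

*Proof* Fix a labeled tree in which row $i$ has the edge $x_iy_i$. The $2n-2$ tight entries $\xi_{ij}=u_i-s_j$ are linear functions of the $2n-2$ free potentials. The determinant is $\pm1$, since the tight entries form a spanning tree on the $n-1$ rows and $n$ columns. The given labeled tree occurs when all other entries satisfy $\xi_{ij}>u_i-s_j$. Memorylessness gives (iv), and the same argument applies to row $n$.

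Integrating out the non-tight entries, we obtain the joint density of the labeled tree and the potentials:

$$\prod_{i<n}n^{-2}\,\Phi(u_i)\,\mathbf 1\big[u_i\ge\max(s_{x_i},s_{y_i})\big].$$

Its integral over $u$ is $\prod_{i<n}n^{-2}w_{x_iy_i}$. This proves (ii) and (iii) with $s$ in place of $q$.

For $y\ne x$ we have $\partial q_x/\partial s_y=w_{xy}/n$, and a common shift of all $s_j$ leaves $q$ unchanged. So the Jacobian of $(s_j)_{j<n}\mapsto(q_j)_{j<n}$ is $-1/n$ times the reduced Laplacian with conductances $w$. It is negative definite, and therefore the map is injective.

By the matrix-tree theorem, the absolute determinant of the Jacobian is $n^{1-n}\tau$, where $\tau=\sum_T\prod_{xy\in T}w_{xy}$. Each tree has $(n-1)!$ labelings. Hence $(q_j)_{j<n}$ has the constant density $(n-1)!/n^{n-1}$ on the image of the map. This is the uniform density on the whole simplex, which proves (i). □

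Call a column $j$ *good* if $q_j\ge1$. Color the edge of row $i$ *red* if both its ends are good and $H(u_i)\le1$, and *blue* otherwise. A node is red if the edge to its parent is red. These definitions have two consequences:

- If row $i$ is red and column $j$ is good, then $s_j\le u_i$, so the shift in Proposition 1(iv) vanishes.
- Given $q$, the probability of a colored tree is proportional to a product of edge weights. A red edge has weight $1$, and a blue edge $xy$ has weight $w_{xy}-\mathbf 1[x,y\text{ good}]$.

By (i), $q$ is distributed as a vector of independent unit exponentials rescaled to have sum $n$. Therefore, w.h.p.

$$|\{j:q_j\ge1\}|\ge n/3,\qquad \sum_jq_j^3\le7n,\qquad n^{-2}\le q_j\le2\log n\quad\forall j. \tag{4}$$

**Proposition 2** *The exponential matrix and the uniform matrix given by* **A1** *can be coupled so that w.h.p. the following holds. They have the same potentials and the same rooted labeled tree, their reduced costs agree whenever either is at most $n^{1/5}$, and*

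$$|u_i-s_j|\le20\log n\quad\forall i,j. \tag{5}$$

*Proof* Consider the exponential matrix. By (3) and (4), $-H'\ge\min(H,1)/3$. By (4) and Proposition 1(iii), w.h.p. all values $H(s_j)$ and $H(u_i)$, $i<n$, lie in $[n^{-4},2\log n]$. So these potentials lie in an interval of length at most $18\log n$. Moreover,

$$\min_js_j\le u_n\le\max_js_j+\min_j\xi_{nj},$$

and $\min_j\xi_{nj}\le\log n$ w.h.p. This proves (5).

Truncate the entries of both matrices at $\eta n$, where $\eta=n^{-3/4}$. The squared Hellinger distance between two truncated entries is

$$\int_0^\eta(1-e^{-t/2})^2dt+\big(\sqrt{1-\eta}-e^{-\eta/2}\big)^2=O(\eta^3).$$

This quantity is subadditive over independent coordinates, and its square root bounds the total variation distance. Since $n^2\eta^3\to0$, the truncated matrices can be coupled to be equal w.h.p. The original matrices then differ only in entries that are at least $n^{1/4}$ in both. The remaining claims follow from (5) and the uniqueness of the potentials. □

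Propositions 3–5 are stated under **A1**. By Proposition 2, it suffices to prove them for exponential entries, conditionally on a vector $q$ that satisfies (4).

### 2.3 Shape of the tree

Put $W_x=\sum_yw_{xy}$, including the term $y=x$. We use the random walk with transition probabilities $p(x,y)=w_{xy}/W_x$. By (3) and (4),

$$\tfrac n3\min(q_x,1)\le W_x\le n\min(q_x,1).$$

With $\mu_y=\max(q_y,1)$, it follows that

$$p(x,y)\ge1/n\ \text{ for good }y,\qquad p(x,y)\le3\mu_y/n\ \text{ for all }y. \tag{6}$$

Let $\mathcal Q$ be a family of chains and $X$ a set of nodes. The *basin* $Y(\mathcal Q,X)$ is the set of good nodes whose path to the root reaches a node of $\mathcal Q$ without visiting $X$ earlier.

**Proposition 3** *Assume* **A1***. There is a constant $C_1$ such that the following holds w.h.p., where $\ell_0$ is the least power of two exceeding $11C_1\log n$.*

*(i) Every path of $T$ with $m\ge C_1\log n$ edges has at least $m/100$ red edges.*

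*(ii) For every $h$, any $h$ disjoint chains contain at most $C\sqrt{nh\log n}$ nodes in total.*

*(iii) For every $k$, if $\mathcal Q$ consists of $k$ disjoint $\ell$-chains, $\ell\ge\ell_0$ and $|X|\le k$, then $|Y(\mathcal Q,X)|\ge\gamma k\ell^2/\log n$.*

*Proof* (i) Renumber the columns so that $q_1\le\dots\le q_n$. For $i<n$, consider the vector with entries $0$ before position $i$, $-(n-i)$ at position $i$, and $1$ after it. It is an eigenvector of the Laplacian of $w$ with eigenvalue $\sum_{y<i}q_y+(n-i+1)q_i=W_i$. Hence $\tau=W_1\cdots W_{n-1}/n$.

Let every column $x<n$ independently choose a colored outgoing edge, possibly a loop, with probability equal to its weight divided by $W_x$. The result is a spanning tree with probability exactly $1/n$. On this event it has the law of the colored tree $T$.

Following the choices from a fixed column gives the random walk, until a column repeats or column $n$ is reached. Each step enters a good column with probability at least $1/3$. Each step from a good column is red with probability at least $1/3$. So every pair of steps contains a red step with conditional probability at least $1/9$.

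By Chernoff's bound, $m$ steps include fewer than $m/50$ red ones with probability $O(e^{-\gamma m})$. We multiply by $n$ for the conditioning and by $n^2$ for the choice of the start and of $m$. For large $C_1$, w.h.p. every path directed toward column $n$ with $m\ge\frac12C_1\log n$ edges has at least $m/50$ red edges. Any path contains such a directed path with at least half of its edges, which proves (i).

For the other two parts we use a birthday estimate, in the spirit of Camarri and Pitman (2000). Fix a blue forest on a set $B$ that contains $g$ good columns. Complete it to a spanning tree of $B$ with red edges, uniformly among all completions. We claim that for any $h+1$ fixed columns of $B$,

$$\Pr[\text{the subtree they span has at least }m\text{ red edges}]\le n\,2^he^{-m^2/(4g)}. \tag{7}$$

If the forest is connected, there are no red edges. Otherwise every component contains a good column. Take the component of the first fixed column as the root component, and suppose it has $g_0$ good columns. Let every other component independently choose a uniform good tail in itself and a uniform good head in $B$. By the weighted Cayley formula, these choices form a tree with probability $g_0/g\ge1/n$. On this event they form a uniform completion.

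Declare the root component seen. From each of the other $h$ columns whose component is not yet seen, follow the choices until one of them *hits* a component already seen. There are at most $h$ hits, and the $j$th revealed choice is a hit with conditional probability at least $j/g$. Giving each hit a factor $1/2$ and taking expectations step by step, we obtain

$$2^{-h}\Pr[\text{at least }m\text{ choices are revealed}]\le\prod_{j\le m}e^{-j/(2g)}.$$

When the choices form a tree, the revealed ones are exactly the red edges counted in (7). This proves the claim.

(ii) Condition on the blue edges and apply (7) to the set of all columns. A union bound shows that w.h.p., for every $h\ge1$, any $h+1$ columns span at most $C\sqrt{nh\log n}$ red edges. Apply this to $\rho$ and the lowest nodes of the chains. By (i), the chains have $O(h\log n+\sqrt{nh\log n})$ nodes. They also have at most $n$ nodes, and (ii) follows.

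(iii) Let $P$ be a path with $m\ge C_1\log n$ edges. Remove its first and last edges from $T$, and let $B(P)$ be the component containing its inner nodes. We first show that w.h.p., for all such paths,

$$B(P)\text{ contains at least }\gamma m^2/\log n\text{ good nodes}. \tag{8}$$

There are at most $n^4$ choices for the two edges and their inner ends. Fix one choice. Condition on these edges being in $T$, on the node set $B$ of the component between them, and on the blue edges inside $B$. The red edges inside $B$ are then a uniform completion. By (7) with $h=1$, the path between the inner ends has at most $5\sqrt{g\log n}$ red edges, except with probability $2n^{-21/4}$. A union bound and (i) give $m/100-2\le5\sqrt{g\log n}$, which is (8).

Now let $T'$ be the union of the paths to the root from the nodes of $X$ and from the lowest nodes of the chains. It has at most $2k$ leaves. Mark the nodes of $X$, the ends of the chains, and the nodes with at least two children in $T'$. There are at most $5k$ marks.

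The marks split the $k(\ell-1)$ chain edges into at most $5k$ paths without marked inner nodes. The paths with at least $(\ell-1)/10$ edges contain at least half of these edges. For such a path $P$, the set $B(P)$ consists of the nodes whose path to the root first meets $T'$ at an inner node of $P$. These sets are disjoint and avoid $X$, so their good nodes lie in $Y(\mathcal Q,X)$. Summing (8) gives

$$|Y(\mathcal Q,X)|\ge\frac{\gamma}{\log n}\cdot\frac{\ell-1}{10}\cdot\frac{k(\ell-1)}2. \qquad\square$$

**Proposition 4** *Assume* **A1***. For any integer $\ell=\ell(n)$ with $1\le\ell=o(\sqrt n)$, w.h.p. $T$ contains at least $\gamma n/\ell^2$ disjoint $\ell$-chains. Moreover, w.h.p. this holds simultaneously for all powers of two $\ell\le2\sqrt{n/\log n}$.*

*Proof* We use the theorem of Aldous (1990) and Broder (1989): the edges by which the random walk with conductances $w$ first enters each vertex form a spanning tree, with probability proportional to $\prod w_{xy}$.

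Let $N=\lfloor n/(720\ell^2)\rfloor$, and divide the first $2\ell N$ steps into $N$ blocks of $2\ell$ steps. If all steps of a block enter new nodes, these nodes form a path of $T$. Such paths are disjoint, and each contains an $\ell$-chain wherever the root is.

By (4) and (6), the value of $\mu$ at the next node has conditional first and second moments at most $24$. By Chebyshev's inequality for martingale differences, the total $\mu$-value of the visited nodes stays below $60\ell N$, except with probability $O(1/(\ell N))=O(n^{-1/2})$.

Call a step *bad* if this bound holds before it and it enters a visited node. By (6), a block contains a bad step with conditional probability at most $2\ell\cdot180\ell N/n\le1/2$. So at least $N/4$ blocks have no bad step, except with probability $e^{-N/8}$. The total failure probability $e^{-N/8}+O(n^{-1/2})$ gives both statements. □

For each power of two $\ell\le\sqrt{n/\log n}$, fix a family $\mathcal P_\ell$ of at least $\gamma_0n/\ell^2$ disjoint $2\ell$-chains, where $\gamma_0\le1$. We choose it by a deterministic rule from the rooted tree. Each member consists of two $\ell$-chains, its *lower half* and its *upper half*.

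### 2.4 Reduced costs outside the tree

For $1\le k\le n$, call a set of nodes *$k$-simple* if it is one of the following:

- a set of at most $k$ nodes;
- the set of red nodes of $k$ disjoint chains;
- the set of red nodes in the upper halves of all but at most $2k$ members of some $\mathcal P_\ell$;
- a basin $Y(\mathcal Q,X)$ with $|\mathcal Q|=k$ and $|X|\le k$.

The collection of these sets is determined by $\mathcal F$. A chain is determined by its ends, so there are at most $n^{4k}$ such sets.

**Proposition 5** *Under* **A1***, the following holds w.h.p.*

*(i) For every $k$ and all nonempty $k$-simple sets $Z$ and $Y$, there are $x\in Z$ and $y\in Y$ with*

$$r(x,y)\le\frac{10kn\log n}{|Z||Y|}+20\log n,$$

*provided that this bound is at most $n^{1/5}$. The last term can be omitted if all nodes of $Z$ are red and all nodes of $Y$ are good.*

*(ii) Every simple directed path with $m$ arcs and total reduced cost at most $\omega\le n^{1/5}$ has at most $10\log n+6\sqrt{m\omega}$ jumps.*

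*Proof* Condition on $\mathcal F$ and use Proposition 1(iv).

(i) If $Z\times Y$ contains a tight entry, there is nothing to prove. Otherwise, the minimum of its $|Z||Y|$ exponential variables exceeds the first term with probability $n^{-10k}$. The shifts are at most $20\log n$ by (5), and they vanish between red rows and good columns. A union bound over $k$ and the at most $n^{8k}$ pairs of sets completes the argument.

(ii) At most $n\binom mNn^N$ paths have $m$ arcs and $N$ jumps. Each has cost at most $\omega_0=N^2/(36m)$ with probability at most $(\omega_0/n)^N/N!$. The expected number of such cheap paths is at most $n(e^2/36)^N\le n4^{-N}$. Summed over all $m\le n$ and $N\ge10\log n$, this tends to zero. □

## 3 Limits of interdiction

### 3.1 Number of changed assignments

In general, two deletions can change every assignment. For $d_{ij}=ij$, deleting row $n$ and column $1$ moves each remaining row to the next column. We show that random profits rule out this behavior for all plans at once.

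The idea is to study the new dual solution, which assigns a *level* to every node. Cheap jumps force almost all long chains to have nearly the same level. The alternating paths between $M$ and $M_D$ gain level at every jump, so they can make few jumps within a narrow range of levels. Paths with few jumps are short, because $T$ has few long chains.

**Proposition 6** *Under* **A1***, w.h.p. every plan $D$ satisfies $|M\setminus M_D|\le C\sqrt{n|D|}\,\log^{5/2}n$.*

*Proof* Assume the conclusions of Propositions 3–5. The rest of the proof is deterministic. We show that

$$|M\setminus M_D|\le C\sqrt{nk}\,\log^2n\quad\text{whenever }|D|\le k\text{ and }\log n\le k\le n/\log^4n. \tag{9}$$

For larger $k$, this bound is trivial. For smaller plans, we apply it with $k=\lceil\log n\rceil$.

Let $\ell_*$ be the largest power of two with $\gamma_0n/\ell_*^2\ge4k$. Then $\ell_*=\Theta(\sqrt{n/k})$ and $\ell_0\le\ell_*\le\sqrt{n/\log n}$. A *scale* is a power of two between $\ell_0$ and $\ell_*$. For every scale $\ell$ we have $|\mathcal P_\ell|\ge4k$.

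*Step 1: levels.* Let $I$ and $J$ be the rows and columns covered by $M_D$. Since all profits are positive, $|I|=|J|\ge n-k$. Among the perfect matchings between $I$ and $J$, the matching $M_D$ has minimum reduced cost. By LP duality, there are numbers $\alpha_x$, $x\in I$, and $\pi_y$, $y\in J$, such that

$$\pi_y\le\alpha_x+r(x,y),\qquad\text{with equality on }M_D. \tag{10}$$

Put $\alpha_x=+\infty$ for $x\notin I$, and $\pi_y=\min_{x\in I}(\alpha_x+r(x,y))$ for $y\notin J$. Then (10) holds for all nodes $x$ and $y$. In particular, $\pi_x\le\alpha_x$. We call $\pi_x$ the *level* of $x$.

View $M_D$ as a digraph on the nodes, with an arc $x\to y$ if row $x$ receives column $y$. All in-degrees and out-degrees are at most one. There is no cycle other than loops, since such a cycle would contain a jump and replacing it by loops would be cheaper.

The nodes without loops therefore form disjoint directed paths, possibly single nodes, which we call *routes*. Each route ends outside $I$, so there are at most $k$ routes. They contain exactly $|M\setminus M_D|$ nodes. Every arc $x\to y$ of a route satisfies

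$$\pi_y=\alpha_x+r(x,y)\ge\pi_x+r(x,y). \tag{11}$$

For real $t$, let $X_t=\{x:\pi_x\le t<\alpha_x\}$. A node with a loop has $\pi_x=\alpha_x$, and by (11) the intervals $[\pi_x,\alpha_x)$ along a route are disjoint. Hence $|X_t|\le k$. By (10),

$$\text{if }\pi_x\le t\text{ and }x\notin X_t,\text{ then }\alpha_x\le t\text{ and the parent of }x\text{ has level at most }t. \tag{12}$$

*Step 2: concentration of the levels.* For a scale $\ell$, let $\beta_\ell$ be the least $t$ such that the node set $\{\pi>t\}$ does not contain $k$ disjoint $\ell$-chains. Put $\beta=\beta_{\ell_*}$.

Let $Z$ be a nonempty $k$-simple set on which $\alpha\le t$. We claim that

$$\beta_\ell\le t+\delta,\qquad\text{where }\ \delta=\frac{Cn\log^2n}{|Z|\,\ell^2}+20\log n, \tag{13}$$

and that the last term can be omitted if $Z$ is red. The claim requires $\delta\le n^{1/5}$; in every application below, $\delta=O(\log^2n)$.

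Suppose that $t'=t+\delta<\beta_\ell$. Then $\{\pi>t'\}$ contains a family $\mathcal Q$ of $k$ disjoint $\ell$-chains. By Proposition 3(iii), the basin $Y(\mathcal Q,X_{t'})$ has at least $\gamma k\ell^2/\log n$ nodes. By Proposition 5(i) and (10), one of them has level at most $t'$. Following the tree from this node and applying (12), we reach a node of $\mathcal Q$ with level at most $t'$. This contradiction proves (13).

We next deduce that, for $\Delta=C_2\log^2n$ with a large constant $C_2$, and for $\ell$ equal to $1$ or to any scale,

$$\text{neither }\{\pi>\beta+\Delta/\ell\}\text{ nor }\{\pi<\beta-\Delta/\ell\}\text{ contains }2k\text{ disjoint }\ell\text{-chains}. \tag{14}$$

Consider first the high levels. Let $\ell$ be a scale and $t=\beta_\ell$. Fewer than $k$ members of $\mathcal P_\ell$ have their lower half inside $\{\pi>t\}$, and at most $k$ members meet $X_t$. By (12), $\alpha\le t$ on the upper half of every other member.

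Let $Z_\ell$ be the set of red nodes in these upper halves. It is $k$-simple. At least half of $\mathcal P_\ell$ contributes to it, so $|Z_\ell|\ge\gamma n/\ell$ by Proposition 3(i). For $\ell>\ell_0$, inequality (13) gives $\beta_{\ell/2}\le\beta_\ell+C\log^2n/\ell$. Summing a geometric series, we obtain

$$\beta_\ell\le\beta+C\log^2n/\ell\qquad\text{for every scale }\ell.$$

For $\ell=1$, apply Proposition 5(i) to $Z_{\ell_0}$ and an arbitrary set of $k$ nodes. One of these $k$ nodes has level at most $\beta_{\ell_0}+C\ell_0\log n+20\log n\le\beta+C\log^2n$. This proves the first half of (14).

Now consider the low levels. Suppose that $\{\pi\le t\}$ contains $2k$ disjoint $\ell$-chains. Choose $k$ of them that avoid $X_t$, so that $\alpha\le t$ on them. Let $Z$ be the set of their red nodes if $\ell$ is a scale, and the set of all their nodes if $\ell=1$. In both cases $Z$ is $k$-simple and $|Z|\ge\gamma k\ell$. Applying (13) at scale $\ell_*$ and using $k\ell_*^2=\Theta(n)$, we get $\beta\le t+C\log^2n/\ell$. This proves the second half of (14).

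*Step 3: counting the route nodes.* By (14) with $\ell=1$, fewer than $4k$ nodes have $|\pi-\beta|>\Delta$. Divide the remaining levels into the following intervals:

- the central interval $|\pi-\beta|\le\Delta/\ell_*$;
- for each scale $\ell>\ell_0$, the two intervals given by $\Delta/\ell<|\pi-\beta|\le2\Delta/\ell$;
- for the scale $\ell_0$, the two intervals given by $\Delta/\ell_0<|\pi-\beta|\le\Delta$.

Fix one interval. Let $\omega$ be its width, and let $L$ be the number of route nodes with level in it. By (11), each route meets the interval in a subpath of reduced cost at most $\omega$. Removing the jumps splits these subpaths into $h$ disjoint chains. By Proposition 5(ii) and the Cauchy–Schwarz inequality,

$$h\le11k\log n+6\sqrt{kL\omega}. \tag{15}$$

Suppose the interval belongs to scale $\ell$. A chain with $m$ nodes contains $\lfloor m/\ell\rfloor$ disjoint $\ell$-chains, so (14) gives $L\le\ell(h+2k)$. Substituting (15) and using $6\ell\sqrt{kL\omega}\le L/2+18k\ell^2\omega$, we obtain

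$$L\le26k\ell\log n+36k\ell^2\omega.$$

This is $O(k\ell\log^2n)$ for $\ell>\ell_0$ and $O(k\log^4n)$ for $\ell=\ell_0$. Since $k\le n/\log^4n$, the sum over all scales is $O(\sqrt{nk}\log^2n)$.

For the central interval, $\omega=O(\sqrt{k/n}\log^2n)$, and Proposition 3(ii) gives $L^2\le Cnh\log n$. Write $L=z\sqrt{nk}$. Then (15) yields $z^2\le C(1+\sqrt z)\log^2n$, so $z=O(\log^{4/3}n)$. Adding the contributions proves (9). □

### 3.2 The leader's objective

**Proposition 7** *Under* **A1***, w.h.p. every plan $D$ satisfies*

$$|c(M)-c(M_D)|\le n^{1/4}|D|^{3/4}\log^2n.$$

*On this event, if all deletion costs are at least $\lambda>0$, then $S(D)\le n\log^8n/\lambda^3$ for every $D$. If also $\lambda>n^{1/4}\log^2n$, the empty plan is the unique optimal solution of* **LAIP***.*

*Proof* Condition on a matrix $d$ that satisfies Proposition 6. This fixes all matchings $M_D$ and leaves the distribution of $c$ unchanged.

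Let $|D|=k\ge1$, and let $L=C\sqrt{nk}\log^{5/2}n$ be the bound of Proposition 6. The difference $c(M)-c(M_D)$ is a signed sum of at most $2L$ independent uniform variables, and its mean lies in $[0,k/2]$. By Hoeffding's inequality, it deviates from its mean by more than $2\sqrt{Lk\log n}$ with probability at most $2n^{-4k}$.

There are at most $(2n)^k$ plans of size $k$, so w.h.p. no plan has such a deviation. Since $k\le2n$,

$$k/2+2\sqrt{Lk\log n}=O\big(n^{1/4}k^{3/4}\log^{7/4}n\big),$$

which proves the first claim.

Put $\Lambda=n^{1/4}\log^2n$. Then $S(D)\le\Lambda k^{3/4}-\lambda k$. The right-hand side is negative unless $k\le(\Lambda/\lambda)^4$, and in that case it is at most $\Lambda^4/\lambda^3$. Both remaining claims follow. □

## 4 Tree-based construction heuristic

### 4.1 Basic scheme

The tree identifies many plans for which the follower's response is known in advance. Take a chain $Q=(x_1,\dots,x_\ell)$, and delete column $x_1$ and row $x_\ell$. Moving row $x_i$ to column $x_{i+1}$ for each $i<\ell$ gives a tight perfect matching of the remaining graph. It is therefore the follower's response. The leader's assignment cost decreases by the *gain*

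$$G(Q)=\sum_{i=1}^{\ell}c_{x_ix_i}-\sum_{i=1}^{\ell-1}c_{x_ix_{i+1}}.$$

The same argument applies to any family of disjoint chains, and their gains add up.

Algorithm 1 finds the family with the largest saving. The value $F(x)$ is the best saving within the subtree of $x$. The value $F'(x)$ is the best saving there when some chain ends at $x$ and the deletion of row $x$ has not yet been charged.

**Algorithm 1** Tree-Based Heuristic (**TBH**)

1. Compute the rooted tree $T$ as in Sect. 2.1.
2. Process the nodes $x$ from the leaves to the root. With $y$ ranging over the children of $x$, set

$$F'(x)=\sum_yF(y)+c_{xx}+\max\Big\{-b_x,\ \max_y\big(F'(y)-F(y)-c_{yx}\big)\Big\},$$

$$F(x)=\max\Big\{\sum_yF(y),\ F'(x)-a_x\Big\}.$$

3. Recover chains that attain $F(\rho)$, and return the corresponding plan $D^{\rm H}$.

Step 1 solves one assignment problem and one shortest-path problem, in $O(n^3)$ time. The other steps take $O(n)$ time. By also recording the number of chains in each subtree, we can allow at most $\lfloor k/2\rfloor$ chains, still in $O(n^3)$ total time. We call this version **TBH**$(k)$. It deletes at most $k$ vertices.

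### 4.2 Performance on random instances

**Proposition 8** *Assume* **A1***.*

*(i) Let $k\to\infty$ and $k\le n$. Then w.h.p. some plan with $|D|\le k$ satisfies*

$$|M\setminus M_D|\ge\gamma\sqrt{nk}\qquad\text{and}\qquad c(M)-c(M_D)\ge\gamma n^{1/4}k^{3/4}.$$

*The plan returned by* **TBH**$(k)$*, run with zero deletion costs, satisfies the second inequality.*

*(ii) Under* **A2** *with $\lambda=o(n^{1/4})$, w.h.p. $S(D^{\rm H})\ge\gamma n/\lambda^3$.*

*Proof* Let $1\le\ell=o(\sqrt n)$. Condition on $d$, and take the disjoint $\ell$-chains of Proposition 4. Their gains are independent.

Each gain equals $1/2+\zeta$, where $\zeta$ is a sum of $2\ell-1$ independent variables uniform on $[-\frac12,\frac12]$. Thus $\zeta$ is symmetric, its variance $\sigma^2$ is at least $\ell/12$, and $\mathbb E\zeta^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\Pr[\zeta^2\ge\sigma^2/2]\ge1/12$. Hence $G(Q)\ge\sqrt\ell/5$ with probability at least $1/24$.

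The number of chains tends to infinity. So, for a constant $\gamma_1\le1$, w.h.p. there are at least $\gamma_1n/\ell^2$ disjoint $\ell$-chains with gain at least $\sqrt\ell/5$.

For (i), take $\ell=\lceil\sqrt{n/k}\,\rceil\le2\sqrt{n/k}$ and use $\lceil\gamma_1k/4\rceil\le k/2$ of these chains. Each removes $\ell$ edges of $M$ and gains at least $(n/k)^{1/4}/5$.

For (ii), take $\ell=\lceil625\lambda^2\rceil$ and use all of these chains. There are $\Omega(n/\lambda^4)$ of them. Each gains at least $5\lambda$, while its two deletions cost at most $4\lambda$.

In both cases the heuristic optimizes over a class of plans that contains the one constructed. □

Propositions 6–8 establish (1), its tightness, and (2). They also apply when the deletion costs lie in $[0,1]$, as in the rescaled test instances of Stozhkov et al. (2016). There, $k$ deletions cost at most $k$, which is $o(n^{1/4}k^{3/4})$ for $k=o(n)$. So for $k\to\infty$ and $k=o(n)$, **TBH**$(k)$ saves $\Omega(n^{1/4}k^{3/4})$ w.h.p. No method that makes at most $k$ deletions, including the first $k$ iterations of **GBH**, can improve on this saving by more than a factor $O(\log^2n)$.

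## 5 Concluding remarks

For independent uniform edge costs, we have found the exponents that govern assignment interdiction. In the ranges stated above, and up to logarithmic factors, the best $k$ deletions change $\sqrt{nk}$ assignments and gain $n^{1/4}k^{3/4}$, and the optimal saving at price $\lambda$ is $n/\lambda^3$. Our guarantees concern the saving. It is the more demanding measure for large $\lambda$, because $f(\emptyset)$ is close to $n/2$ and the ratio of $f(\emptyset)$ to the optimal value then tends to one.

Several questions remain open. The upper bound in (2) is informative only when $\lambda$ exceeds about $\log^{8/3}n$, and we do not know whether the logarithmic factors can be removed. We have not determined whether **GBH** itself reaches the order $n/\lambda^3$. Finally, deletion costs that are uniform on $[0,\lambda]$ violate **A2** and include very cheap vertices, so they may lead to a different power of $\lambda$.

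## References

Aldous, D. J. (1990). The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM Journal on Discrete Mathematics*, *3*(4), 450–465.

Aldous, D. J. (2001). The ζ(2) limit in the random assignment problem. *Random Structures and Algorithms*, *18*(4), 381–418.

Aldous, D. J., & Percus, A. G. (2003). Scaling and universality in continuous length combinatorial optimization. arXiv:cond-mat/0301035.

Balinski, M. L. (1985). Signature methods for the assignment problem. *Operations Research*, *33*(3), 527–536.

Broder, A. (1989). Generating random spanning trees. In *Proceedings of the 30th Annual Symposium on Foundations of Computer Science* (pp. 442–447).

Buchheim, C., Duer, L., Ley, E., Merkert, M., & Muluk, K. (2026). Complexity of partitioned-items response problems: Matchings and perfect matchings. arXiv:2607.09953.

Camarri, M., & Pitman, J. (2000). Limit distributions and random trees derived from the birthday problem with unequal probabilities. *Electronic Journal of Probability*, *5*, 1–18.

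Caracciolo, S., Sicuro, G., & Sportiello, A. (2026). Spanning trees in the assignment problem: Two theorems and two conjectures. arXiv:2608.22308.

Chatterjee, S., & Ray, S. (2024). On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513.

Colson, B., Marcotte, P., & Savard, G. (2007). An overview of bilevel optimization. *Annals of Operations Research*, *153*(1), 235–256.

*Exact asymmetric TSP in polynomial expected time* (2026). Preprint, arXiv:2612.33861.

Gassner, E., & Klinz, B. (2009). The computational complexity of bilevel assignment problems. *4OR*, *7*(4), 379–394.

Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.

Stozhkov, V., Boginski, V., Prokopyev, O. A., & Pasiliao, E. L. (2016). A simple greedy heuristic for linear assignment interdiction. *Annals of Operations Research*. doi:10.1007/s10479-016-2118-3.

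Sturmfels, B., & Zelevinsky, A. (1993). Maximal minors and their leading terms. *Advances in Mathematics*, *98*(1), 65–112.

Zenklusen, R. (2010). Matching interdiction. *Discrete Applied Mathematics*, *158*(15), 1676–1690.
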